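# Constant Price of Anarchy with Advertiser-Chosen Prices in Ad Auctions with Regular, Common-Shape Click Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

On comparison platforms, each ad shows a price, and its click rate depends on that price and on the lowest price on the page. Castiglioni, Ferraioli, Gatti, Marchesi and Romano (2022) showed that, when advertisers choose these prices, equilibria of the VCG and GSP auctions can lose a factor $m$ of the social welfare, where $m$ is the number of slots. They asked whether such inefficiency can be reduced without taking pricing away from the advertisers.

We show that it can be made constant. Suppose that the click-rate functions agree up to scaling and are *regular*: the fraction of clicks that an ad retains when undercut does not increase with its price. For every finite set of prices, we give a randomized mechanism in which each advertiser submits one price and one bid, and every profile of undominated actions yields at least $1/30$ of the optimal welfare. This covers all Nash, correlated and Bayes–Nash equilibria, even when overbidding is allowed.

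Dominant strategies cannot achieve this. Even for identical regular click rates, every subsidy-free, voluntary, dominant-strategy mechanism with advertiser-chosen prices loses a factor $m$ in the worst case. Neither assumption on click rates can simply be dropped. With correlated private information, every mechanism with advertiser-chosen prices can lose a factor $m$ without the common shape, and $\Omega(\log m)$ without regularity.

## 1 Introduction

Hotel and shopping platforms sell ad slots to competing sellers and print each seller's price in her ad. A cheap offer draws clicks away from the other ads, so the best price for one seller depends on the prices of her rivals. The sellers, however, set their prices separately and before the auction is run.

Castiglioni et al. (2022) introduced a model of this market. They showed that a platform that sets the prices itself can maximize social welfare truthfully. When prices are left to the advertisers, the Price of Anarchy (PoA) of VCG and GSP is at least $m$ even for identical advertisers, and it is unbounded with overbidding. A factor $m$ is also what one loses by selling only the top slot. Their modified VCG mechanism improves the revenue of the best equilibrium, but its PoA can be unbounded. This leaves a basic question: *is the loss caused by these particular auctions, or by letting advertisers choose prices at all?*

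We answer this question by considering all mechanisms with advertiser-chosen prices. For regular click rates of a common shape, the loss is caused by the auctions. This class contains the instance behind the lower bound of $m$, and on it our mechanism has PoA at most $30$ (Theorem 2). The mechanism uses no prior, and the guarantee holds as soon as every advertiser has best-responded once.

The method also handles heterogeneous advertisers. Assume regularity, integer prices up to $H$, log-concave demand, and that a fixed price gap hurts no more at higher price levels. The PoA is then at most $38$ if advertisers share a demand curve up to scaling but differ in customer loyalty. It is $O(\log H)$ if their demand curves differ too. In the two constant-factor cases, a random reserve gives a revenue guarantee logarithmic in a known range of advertiser profits (Theorem 3).

The mechanism has two ingredients. It admits only a sparse set of *price tiers*, along which a seller's profit falls geometrically once the price is well above her cost. It also randomizes a price floor, so that her exposure changes by a bounded factor from one tier to the next. Moving far from her own best tier is then unprofitable whatever her rivals do. Missing the best tier by one step costs only a constant factor.

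A seller's best tier may still depend on her beliefs, and this is unavoidable. Even for identical regular click rates, the best worst-case ratio of a subsidy-free, voluntary, dominant-strategy mechanism is exactly $m$ (Theorem 4).

For unrestricted click rates and correlated private information, the loss is caused by advertiser pricing itself. No mechanism beats $m$, even if the advertisers cooperate (Theorem 5). The same construction shows that our $O(\log H)$ bound is tight up to a $\log\log H$ factor. Identical but irregular click rates force a loss of $\Omega(\log m)$ (Theorem 6).

The closest later work is by Li and Lei (2023), who design auctions with displayed prices for one slot and without externalities. Several of our tools are borrowed. Approximation in undominated strategies was introduced by Babaioff, Lavi and Pavlov (2009). We apply VCG to a fixed range of lotteries, as in Lavi and Swamy (2011) and Dobzinski and Dughmi (2009). Click thinning is used by Liu et al. (2026) in a different ad model. Mixing VCG with a single-agent test to make incentives strict follows Fiat et al. (2013) and Nissim, Smorodinsky and Tennenholtz (2012), and the test is that of Becker, DeGroot and Marschak (1964). Our random floor resembles the geometric mechanism of differential privacy (Ghosh, Roughgarden and Sundararajan 2009), and the random reserve follows Goldberg, Hartline and Wright (2001). Finally, our dominant-strategy bound derives a one-dimensional ordering of types, akin to the one induced by scoring auctions (Che 1993; Asker and Cantillon 2008).

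## 2 Formal Model

We use the model of Castiglioni et al. (2022) with a finite set of prices $P\subset\mathbb R_{\ge0}$. There are $n$ agents and $m$ slots with prominences $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, where $\lambda_1>0$. An allocation $f$ maps agents to distinct slots or to $\bot$, with $\lambda_\bot=0$.

Agent $i$ has a private type $(\alpha_i,c_i)\in[0,1]\times\mathbb R_{\ge0}$, consisting of a conversion probability and a cost. Her gain per click at price $p$ is $g_i(p)=\alpha_i(p-c_i)$. Her public *quality* $q_i(p,t)\in[0,1]$, defined for prices $t\le p$, is non-increasing in $p$ and non-decreasing in $t$. If $p_{\min}$ is the lowest displayed price, a displayed agent has value
$$v_i=\lambda_{f(i)}\,q_i(p_i,p_{\min})\,g_i(p_i).$$
Other agents have value zero, and utility is value minus payment. The social welfare is $\mathrm{SW}=\sum_i v_i$. Its maximum over allocations **and prices** is $\mathrm{OPT}$. We write $y^+=\max\{y,0\}$.

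An *indirect-revelation mechanism* may first announce a public random coin. Each agent then submits an action, which is a price in $P$ together with an arbitrary message. Actions are simultaneous. The mechanism chooses a random allocation and payments, and it can display an ad only at its submitted price. Values, payments and utilities are taken in expectation over this choice.

Fix the public coin and an agent's type. An action is *dominant* if it is optimal against every profile of the other agents' actions. It is *undominated* if no action is strictly better against every such profile. Nash, correlated and Bayes–Nash equilibria use only undominated actions, so a guarantee for all undominated profiles bounds their PoA under every prior.

We call $q_i$ **regular** if
$$q_i(p,t)=D_i(p)\,h_i(p,t),$$
where $h_i(p,p)=1$ and $h_i\ge0$ is non-increasing in $p$ and non-decreasing in $t$. Here $D_i$ is the demand for the ad when it is the cheapest, and $h_i$ is the fraction of it retained against the price $t$. Examples are $h_i(p,t)=\varphi_i(p-t)$ with $\varphi_i$ non-increasing, and the *only-min* qualities $h_i(p,t)=\mathbf 1[p=t]$ of Castiglioni et al.

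We consider three classes of regular qualities.

- **(A) Common shape.** $D_i=\gamma_iD$ with $\gamma_i>0$, and $h_i=h$. There is no further condition on $P$, $D$ or $h$.
- **(B) Common demand, individual loyalty.** $P=\{0,\dots,H\}$ and $D_i=\gamma_iD$ with $D$ log-concave. The functions $h_i$ may differ, and they satisfy $h_i(p+1,t+1)\ge h_i(p,t)$.
- **(C) Individual demand and loyalty.** As in (B), but the $D_i$ are arbitrary log-concave functions.

Log-concave means that the support is an interval of integers on which the logarithm is concave.

## 3 Mechanisms

### 3.1 Tiered Mechanisms

Fix $\rho>1$, *tiers* $r_1<\dots<r_K$ in $P$, and *weights* $0\le a_i(k)\le D_i(r_k)$. Let $\ell(p)$ be the least $k$ with $r_k\ge p$, or $K$ if there is none.

For each reference price $t\in P$, we also fix *exposures* $x_i(k,t)\ge0$ and a measure $\mu_t$ on $P$ of total mass at most $1$. We require the following for some constant $Z$:

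- **(T1)** $x_i(k,t)\le\sum_{s\le r_k}\mu_t(s)\,h_i(r_k,s)$;
- **(T2)** $x_i(k,t)\le\rho^{|k-l|}\,x_i(l,t)$ for all tiers $k,l$;
- **(T3)** $x_i(\ell(p),t)\ge h_i(p,t)/Z$ for all $p\ge t$.

Condition (T1) lets us deliver click probabilities that do not depend on the rivals' prices.

**Lemma 1.** *Suppose that each agent $i$ submits a price $p_i=r_{k_i}$. For every $f$ and $t$, there is a lottery over allocations under which each ad $i$ is clicked with probability exactly $\lambda_{f(i)}a_i(k_i)x_i(k_i,t)$.*

*Proof.* By (T1), there is $\xi_i\in[0,1]$ with
$$a_i(k_i)x_i(k_i,t)=\xi_i\sum_{s\le p_i}\mu_t(s)q_i(p_i,s).$$
Draw a floor $s$ from $\mu_t$, displaying nothing with the remaining probability. Scan the ads assigned by $f$ that have $p_i\ge s$, in non-decreasing order of price.

On reaching ad $i$, let $t_i$ be the price of the first ad kept so far, or $p_i$ if none has been kept. Keep $i$ in slot $f(i)$ with probability $\xi_iq_i(p_i,s)/q_i(p_i,t_i)$, where $0/0=0$. This is at most $1$ because $t_i\ge s$. If $i$ is kept, the final minimum price is $t_i$. Hence, given $s\le p_i$, the ad is clicked with probability $\lambda_{f(i)}\xi_iq_i(p_i,s)$. Averaging over $s$ proves the lemma. ∎

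In the *tiered mechanism*, agent $i$ submits a price $p_i$ and a declared gain $b_i$. If $p_i=r_{k_i}$, her *score* is $z_i=a_i(k_i)b_i^+$. Any other price is treated as tier $1$ with score $0$. A reserve $R\ge0$ is then drawn from a fixed distribution; we take $R=0$ except in Theorem 3. Define
$$\Phi_R=\max_{f,t}\sum_i\lambda_{f(i)}\,x_i(k_i,t)\,(z_i-R),$$
and let $\Phi_R^{-i}$ be the same maximum without agent $i$. The mechanism runs one of two branches.

1. **Auction, with probability $39/40$.** Choose a maximizer $(f,t)$ that assigns no agent with $z_i\le R$. Run the lottery of Lemma 1, and charge
$$\pi_i=\Phi_R^{-i}-\Phi_R+\lambda_{f(i)}x_i(k_i,t)z_i.$$
2. **Test, with probability $1/40$.** Draw a uniform agent $i$ and an exponential random variable $\tau$ of mean $1$. If $z_i>\tau$, charge her $\lambda_1\tau$ and, with probability $a_i(k_i)/D_i(r_{k_i})$, display her ad alone in the top slot.

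We have $\Phi_R-\lambda_{f(i)}x_i(k_i,t)(z_i-R)\le\Phi_R^{-i}\le\Phi_R$. Therefore
$$\lambda_{f(i)}x_i(k_i,t)\,R\ \le\ \pi_i\ \le\ \lambda_{f(i)}x_i(k_i,t)\,z_i. \tag{1}$$
In both branches, payments are non-negative and at most the expected declared value. The mechanism is thus weakly budget-balanced and individually rational in expectation.

### 3.2 Undominated Actions

Let $w_i(k)=a_i(k)g_i(r_k)^+$ be the score of a truthful bid at tier $k$. Call tier $k$ **stable** for agent $i$ if
$$w_i(l)\le\rho^{|k-l|}w_i(k)\quad\text{for all tiers } l.$$

**Lemma 2.** *For any distribution of $R$, an undominated action of agent $i$ has a stable tier $k$ and the score $w_i(k)$.*

*Proof.* Fix the other agents' actions and $R$. Consider an action with tier $k$ and score $z$, and put $y=a_i(k)g_i(r_k)$.

If the auction chooses $(f,t)$, her utility in that branch is
$$\lambda_{f(i)}x_i(k,t)(y-R)+\sum_{j\ne i}\lambda_{f(j)}x_j(k_j,t)(z_j-R)-\Phi_R^{-i}.$$
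This is at most
$$G(k)=\max_{f,t}\Big[\lambda_{f(i)}x_i(k,t)(w_i(k)-R)^++\sum_{j\ne i}\lambda_{f(j)}x_j(k_j,t)(z_j-R)\Big]-\Phi_R^{-i},$$
with equality when $z=w_i(k)$.

Her utility in the test is $\frac{\lambda_1}{n}\int_0^z(y-\tau)e^{-\tau}d\tau$. This is uniquely maximized at $z=y^+=w_i(k)$, and its maximum is strictly increasing in $w_i(k)$. So every other score at tier $k$ is strictly dominated.

Now suppose that $w_i(l)>\rho^{|k-l|}w_i(k)$. Then $(w_i(l)-R)^+\ge\rho^{|k-l|}(w_i(k)-R)^+$, and (T2) gives $G(l)\ge G(k)$. Her utility in the test is strictly higher at $l$. Thus the truthful bid at $l$ strictly dominates every action at $k$. ∎

### 3.3 Exposures and Tiers

**Lemma 3.** *Exposures satisfying (T1)–(T3) exist in the following cases.*

1. *If $h_i=h$ for all $i$, they exist for any tiers, with $Z=2\rho/(\rho-1)$.*
2. *In classes (B) and (C), if the gaps $r_{k+1}-r_k$ are non-increasing, they exist with $Z=\rho(\rho+1)/(\rho-1)$.*

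*Proof.* **Case 1.** Fix $t$. By regularity, there is a random price $Q\ge t$ with $\Pr[Q\ge p]=h(p,t)$ for all prices $p\ge t$. Let $\Delta_k$ be the distance from $k$ to the interval $[\ell(t),\ell(Q)]$, and set
$$x_i(k,t)=\mathbb E[\rho^{-\Delta_k}]/Z.$$
The triangle inequality gives (T2). If $t\le p\le Q$, then $\Delta_{\ell(p)}=0$, which gives (T3).

For (T1), put $e_k=\mathbb E\big[\rho^{-\Delta_k}\mathbf 1[k<\ell(t)\text{ or }k\ge\ell(Q)]\big]$. Summing two geometric series gives
$$\sum_ke_k\le\frac1{\rho-1}+\frac{\rho}{\rho-1}=Z-1.$$
Let $\mu_t$ have mass $1/Z$ at $t$ and additional mass $e_k/Z$ at each $r_k$. The event $\ell(t)\le k<\ell(Q)$ implies $t\le r_k<Q$. Hence $Zx_i(k,t)\le e_k+\mathbf 1[t\le r_k]\,h(r_k,t)$, and (T1) follows.

**Case 2.** Set
$$\mu_t(r_l)=\frac{\rho-1}{\rho+1}\,\rho^{-|l-\ell(t)|},\qquad x_i(k,t)=\max_{l\le k}\ \mu_t(r_l)\,h_i(r_k,r_l).$$
The total mass is at most $1$, and (T1) is immediate.

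For (T2), let $l$ attain the maximum at $k$. Since $r_{l+1}-r_l\ge r_{k+1}-r_k$, we have
$$h_i(r_{k+1},r_{l+1})\ge h_i(r_{k+1},\,r_l+r_{k+1}-r_k)\ge h_i(r_k,r_l).$$
So $x_i(k+1,t)\ge x_i(k,t)/\rho$. Using the index $\min\{l,k-1\}$ and regularity likewise gives $x_i(k-1,t)\ge x_i(k,t)/\rho$.

For (T3), if $\ell(p)=\ell(t)$, take $l=\ell(t)$. Otherwise $t\le r_{\ell(t)}\le r_{\ell(p)-1}<p$, so $x_i(\ell(p)-1,t)\ge\frac{\rho-1}{\rho+1}h_i(p,t)$. Now apply (T2). ∎

When $D_i=\gamma_iD$, we use the following *greedy tiers*. Let
$$\Pi(c)=\max_{p\in P}D(p)(p-c)^+,\qquad r_0=0.$$
While $\Pi(r_{k-1})>0$, define
$$r_k=\max\Big\{p\in P: D(p)(p-r_{k-1})\ge\frac{\Pi(r_{k-1})}{\rho}\Big\},\qquad d_k=\frac{\Pi(r_{k-1})}{\rho\,(r_k-r_{k-1})}.$$
Set $a_i(k)=\gamma_id_k$, which is at most $D_i(r_k)$. The process stops at some $K$, and $D$ vanishes above $r_K$. We assume $K\ge1$, since otherwise $\mathrm{OPT}=0$.

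**Lemma 4.** *In class (B), the gaps between greedy tiers are non-increasing.*

*Proof.* Let $y=r_{k+1}-r_k$, and let the price $r_{k-1}+\hat y$ attain $\Pi(r_{k-1})$. Then $0<\hat y\le r_k-r_{k-1}$, so we may assume $y>\hat y$. The function $D$ is positive from $r_{k-1}+\hat y$ to $r_k+y$. By log-concavity,
$$\frac{D(r_{k-1}+y)\,y}{D(r_{k-1}+\hat y)\,\hat y}\ge\frac{D(r_k+y)\,y}{D(r_k+\hat y)\,\hat y}\ge\frac1\rho.$$
The definition of $r_k$ now gives $r_{k-1}+y\le r_k$. ∎

We obtain one mechanism for each class.

- $\mathcal M_A$ uses $\rho=3/2$, greedy tiers and Lemma 3(1). Thus $Z=6$.
- $\mathcal M_B$ uses $\rho=3/2$, greedy tiers and Lemma 3(2). Thus $Z=15/2$.
- $\mathcal M_C$ first announces a uniform $\sigma\in\{1,2,4,\dots,2^{\lfloor\log_2H\rfloor}\}$. Its tiers are the multiples of $\sigma$ in $P$, with $a_i(k)=D_i(r_k)$. It uses $\rho=2^{1/8}$ and Lemma 3(2). Thus $Z<26$.

## 4 Computational Complexity and Dynamics

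The next theorem shows that the mechanisms can be run efficiently and that their equilibria exist.

**Theorem 1.** *Each of $\mathcal M_A,\mathcal M_B,\mathcal M_C$ uses a number of arithmetic operations and random draws polynomial in $n$ and $|P|$. For each value of the public coin:*

1. *a pure Nash equilibrium exists, as does a pure Bayes–Nash equilibrium under any finitely supported prior;*
2. *in sequential best-response dynamics, all actions are undominated once every agent has responded, and only finitely many strict improvements follow.*

*Proof.* Each tier, exposure and floor probability is computed by a scan of $P$. For fixed $t$, the best $f$ sorts the agents with $z_i>R$ by $x_i(k_i,t)(z_i-R)$. Trying every $t$ computes $\Phi_R$ and each $\Phi_R^{-i}$.

By the proof of Lemma 2, the truthful score is the unique best score at every tier. Best responses therefore exist and have truthful scores. With such scores, the game of choosing tiers is finite and has the exact potential
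$$\Psi=\frac{39}{40}\,\mathbb E_R[\Phi_R]+\frac{\lambda_1}{40n}\sum_i\mathbb E\big[(w_i(k_i)-\tau)^+\big].$$
Maximizing $\Psi$, or its expectation under the prior, gives an equilibrium. Best responses are undominated, and a strict improvement between truthful profiles increases $\Psi$. ∎

## 5 Performance of the Tiered Mechanisms

Table 1 collects our bounds on $\mathrm{OPT}/\mathrm{SW}$. The lower bounds are stated precisely in Section 6.

| Qualities | Setting | Bound |
|---|---|---|
| (A) | $\mathcal M_A$, any undominated actions | $\le30$ |
| (B) | $\mathcal M_B$, any undominated actions | $\le38$ |
| (C) | $\mathcal M_C$, any undominated actions | $\le150(1+\log_2H)$ |
| (A) or (B) | best subsidy-free, voluntary, dominant-strategy mechanism | $=m$ |
| (C), $H$ unrestricted | any mechanism, correlated private types | $\ge m$ |
| (C), $m$ unrestricted | any mechanism, correlated private types | $\Omega(\log H/\log\log H)$ |
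| identical, not regular | any mechanism, correlated private types | $\ge\frac13\ln(m+1)$ |

*Table 1: Worst-case welfare ratios when advertisers choose prices.*

### 5.1 Price of Anarchy for the Social Welfare

**Theorem 2.** *For every type profile and every profile of undominated actions, the expected social welfare is at least*

1. *$\mathrm{OPT}/30$ for $\mathcal M_A$ in class (A);*
2. *$\mathrm{OPT}/38$ for $\mathcal M_B$ in class (B);*
3. *$\mathrm{OPT}/\big(150(1+\log_2H)\big)$ for $\mathcal M_C$ in class (C), where the actions may depend on $\sigma$.*

The proof treats the agents one at a time. Call agent $i$ **$C$-covered** if, for each of her stable tiers $k$ and every $p\in P$,
$$\rho^{|k-\ell(p)|}\,D_i(p)\,g_i(p)\le C\,w_i(k). \tag{2}$$
Assume $\mathrm{OPT}>0$, and fix an optimal solution with allocation $f^*$, prices $p_i^*$, minimum price $t^*$ and values $v_i^*$.

**Lemma 5.** *At any undominated profile,*
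$$\Phi_0\ge\frac1{CZ}\sum_{i\ C\text{-covered}}(v_i^*)^+.$$
*If $R=0$, the expected social welfare is at least $\frac{39}{40}\Phi_0$.*

*Proof.* By Lemma 2, each $k_i$ is stable and $z_i=w_i(k_i)$. For a covered agent with $v_i^*>0$, conditions (T2), (T3) and (2) give
$$x_i(k_i,t^*)\,z_i\ge\rho^{-|k_i-\ell(p_i^*)|}\,\frac{h_i(p_i^*,t^*)}{Z}\,w_i(k_i)\ge\frac{q_i(p_i^*,t^*)\,g_i(p_i^*)}{CZ}.$$
Evaluating the objective of $\Phi_0$ at $(f^*,t^*)$ proves the first claim. Scores are truthful, so by Lemma 1 the auction has welfare $\Phi_0$ when $R=0$. The test has non-negative welfare. ∎

**Lemma 6.** *With greedy tiers, every agent is $\rho(\rho^2+1)$-covered.*

*Proof.* Write $W_k(c)=d_k(r_k-c)$. We first establish four inequalities, for all indices at which their terms are defined.

**(a)** *If $c\le r_{k-1}$ and $p>r_k$, then $D(p)(p-c)<W_k(c)$.*

The maximality of $r_k$ gives $D(p)(p-r_{k-1})<d_k(r_k-r_{k-1})$. In particular, $D(p)<d_k$. Add the inequality $D(p)(r_{k-1}-c)\le d_k(r_{k-1}-c)$.

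**(b)** *If $c\le r_{k-1}$, then $\rho W_{k+1}(c)<W_k(c)$.*

Let $\hat p$ attain $\Pi(r_k)$, so that $r_k<\hat p\le r_{k+1}$. From $\rho d_{k+1}(r_{k+1}-r_k)=D(\hat p)(\hat p-r_k)$ we get $\rho d_{k+1}\le D(\hat p)$. Hence $\rho W_{k+1}(c)\le D(\hat p)(\hat p-c)$, and (a) applies.

**(c)** *If $r_{k-1}\le c<p\le r_k$, then $D(p)(p-c)\le\rho W_k(c)$.*

Indeed,
$$D(p)(p-c)\le\Pi(r_{k-1})\frac{p-c}{p-r_{k-1}}\le\Pi(r_{k-1})\frac{r_k-c}{r_k-r_{k-1}}.$$

**(d)** *If $c<r_k<p$, then $D(p)(p-c)\le\rho W_{k+1}(c)+W_k(c)$.*

We have $D(p)(p-r_k)\le\Pi(r_k)=\rho W_{k+1}(r_k)\le\rho W_{k+1}(c)$. Also, $D(p)(r_k-c)\le W_k(c)$, because $D(p)<d_k$.

Now consider an agent with cost $c$. Inequality (2) is trivial unless $\alpha_i>0$ and $c<p\le r_K$, so assume both. Choose $j$ with $r_{j-1}\le c<r_j$, and abbreviate $W_k(c)$ to $W_k$.

Tiers below $j$ have score zero while $W_j>0$, so they are not stable. Tiers $k\ge j+2$ satisfy $\rho W_k<W_{k-1}$ by (b), so they are not stable either. Thus a stable tier $k$ is $j$ or $j+1$, and stability gives $W_j,W_{j+1}\le\rho W_k$.

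After dividing by $\alpha_i\gamma_i$, the left side of (2) is $L=\rho^{|k-\ell(p)|}D(p)(p-c)$. There are three cases.

- If $\ell(p)=j$, then (c) gives $L\le\rho^2W_j\le\rho^3W_k$.
- If $\ell(p)=j+1$, use (d). For $k=j$ it gives $L\le\rho(\rho^2+1)W_k$. For $k=j+1$ it gives $L\le2\rho W_k$.
- If $\ell(p)=l\ge j+2$, then (a) and (b) give $D(p)(p-c)<W_{l-1}\le\rho^{j+2-l}W_{j+1}$. Hence $L\le\rho^{j+2-k}W_{j+1}\le\rho^3W_k$.

In every case, $L\le\rho(\rho^2+1)W_k$. ∎

**Lemma 7.** *In $\mathcal M_C$, every agent is $\frac{11}{2}$-covered for at least one value of $\sigma$.*

*Proof.* The function $F(p)=D_i(p)g_i(p)^+$ is log-concave. Let its maximum be $M$, attained at $p^\circ$. We may assume $M>0$.

The set $I=\{p:F(p)\ge M/2\}$ is an integer interval. It has at most $H$ elements, since $F(0)=0$. Choose the power of two $\sigma$ with $\sigma\le|I|<2\sigma$, and put $\Delta(p)=|p-p^\circ|/\sigma$.

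Prices at distance $2\sigma$ from $p^\circ$ lie outside $I$. Since $\rho^8=2$, log-concavity gives
$$F(p)\le\rho^{-4\Delta(p)}M\qquad\text{whenever }\Delta(p)\ge2. \tag{3}$$
It follows that $\rho^{\Delta(p)}F(p)\le\rho^2M$ for every $p$.

The interval $I$ contains a tier. Comparing a stable tier $k$ with it gives $F(r_k)\ge\rho^{-\Delta(r_k)-10}M$. Together with (3), this implies $\Delta(r_k)\le10/3$. Finally, $|k-\ell(p)|\le\Delta(r_k)+\Delta(p)+1$, so
$$\rho^{|k-\ell(p)|}F(p)\le\rho^{\Delta(r_k)+3}M\le\rho^{2\Delta(r_k)+13}F(r_k)\le2^{59/24}\,w_i(k).$$
The last constant is less than $11/2$. ∎

*Proof of Theorem 2.* For $\rho=3/2$, Lemma 6 gives $C=39/8$. By Lemma 5, the ratio is at most $\frac{40}{39}CZ=5Z$. This equals $30$ for $\mathcal M_A$ and $37.5$ for $\mathcal M_B$.

For $\mathcal M_C$, average Lemma 5 over the at most $1+\log_2H$ values of $\sigma$, and apply Lemma 7. The constant is at most $\frac{40}{39}\cdot\frac{11}2\cdot26<150$. ∎

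### 5.2 Price of Anarchy for the Revenue

Castiglioni et al. exhibit an instance in which VCG and GSP earn nothing in every pure equilibrium. With a random reserve, the tiered mechanisms have a revenue guarantee in all equilibria. The benchmark is $\mathrm{OPT}$, which bounds the revenue of any outcome with non-negative utilities. Let $S_i=\max_pD_i(p)g_i(p)^+$.

**Theorem 3.** *In class (A) or (B), suppose that numbers $S>0$ and $\Gamma\ge1$ are known with $S_i\in\{0\}\cup[S,\Gamma S]$ for all $i$. Run $\mathcal M_A$ or $\mathcal M_B$, respectively, with $\ln R$ uniform on $[\ln(S/10),\ln(\Gamma S)]$. Then every undominated profile has expected revenue at least $\mathrm{OPT}/(75\ln(10\Gamma))$.*

*Proof.* By Lemmas 2 and 6, we have $S_i/5\le z_i\le S_i$. Hence $\Phi_{\Gamma S}=0$ and $\Phi_{S/10}\ge\Phi_0/2$.

Let $X(R)=\sum_i\lambda_{f(i)}x_i(k_i,t)$ for the pair $(f,t)$ chosen at reserve $R$. As a function of $R$, the value $\Phi_R$ is a maximum of finitely many affine functions, and its derivative is $-X(R)$ almost everywhere. By (1), the auction earns at least $RX(R)$. The expected revenue is therefore at least
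$$\frac{39}{40\ln(10\Gamma)}\int_{S/10}^{\Gamma S}X(R)\,dR\ \ge\ \frac{39}{40}\cdot\frac{\Phi_0}{2\ln(10\Gamma)}.$$
Lemmas 5 and 6 give $\frac{39}{40}\Phi_0\ge\mathrm{OPT}/37.5$. ∎

## 6 Limits of Indirect-revelation Mechanisms

The results of this section allow arbitrary messages and both public and private randomness. They are proved in the appendix.

A ratio of $m$ is always achievable with dominant strategies. Sell only the top slot, by a second-price auction on the declared values $\lambda_1q_i(p_i,p_i)b_i$. Choosing one's best stand-alone price and bidding truthfully is dominant. The winner's value is then at least every $v_i^*$. Nothing better is possible, even where Theorem 2 gives a constant.

**Theorem 4.** *For every $m$ and $\varepsilon>0$, there is an instance with identical qualities, belonging to both (A) and (B), with the following property. Consider any indirect-revelation mechanism such that, for each value of the public coin:*

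- *payments are non-negative;*
- *every agent has an action that guarantees non-negative utility;*
- *every type has a dominant action.*

*For any choice of dominant actions, some type profile has $\mathrm{OPT}>0$ and $\mathbb E[\mathrm{SW}]\le(1+\varepsilon)\,\mathrm{OPT}/m$.*

The last two results do not involve incentives. Call a strategy profile *private* if each action depends only on the agent's own type and on coins that are independent of the types. This includes every Bayes–Nash equilibrium in which agents observe only their own types.

**Theorem 5.** *Let $m,A\ge1$ be integers, and let $H\ge(A+1)(4A^2m+1)^m$. There are an instance in class (C) and a finitely supported, correlated prior such that every indirect-revelation mechanism and every private strategy profile satisfy*
$$\mathbb E[\mathrm{SW}]\le\frac{e^{1/A}}m\,\mathbb E[\mathrm{OPT}],\qquad\text{with }\mathbb E[\mathrm{OPT}]>0.$$

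Letting $A$ grow gives the lower bound $m$. Taking $A=1$ and the largest admissible $m$ gives $\Omega(\log H/\log\log H)$.

**Theorem 6.** *For every $m$, there are an instance with identical qualities, not required to be regular, and a finitely supported, correlated prior such that every indirect-revelation mechanism and every private strategy profile satisfy*
$$\mathbb E[\mathrm{SW}]\le\frac3{\ln(m+1)}\,\mathbb E[\mathrm{OPT}],\qquad\text{with }\mathbb E[\mathrm{OPT}]>0.$$

## 7 Conclusions and Future Work

For regular qualities of a common shape, a platform can leave prices to the advertisers and still obtain a constant fraction of the optimal welfare whenever they avoid dominated actions. It cannot do so with a subsidy-free, voluntary, dominant-strategy mechanism. For unrestricted qualities and correlated private types, no mechanism improves in the worst case on selling a single slot.

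Our constants are not optimized. They improve on $m$ only for long lists of ads, and the mechanisms often leave slots empty, so the best constant is worth determining. As in the original model, welfare counts only the advertisers and the platform, and including consumers is a separate problem. We also leave open the gap between $\log m$ and $m$ for identical irregular qualities, and the $\log\log H$ gap in class (C).

## Appendix: Omitted Proofs

All slots below have prominence $1$. In each construction, a small constant $\kappa>0$ keeps conversion probabilities at most $1$, and values are measured in units of $\kappa$.

### Proof of Theorem 4

The price in a dominant action cannot depend on the rivals' actions. We first show that this forces a single ranking of an agent's types.

Fix the public coin, an agent, and a finite set $\Omega$ of action profiles of the other agents. Let $U_\omega(\theta)$ be the utility of type $\theta$ from her dominant action against $\omega$, and put $\bar U=\sum_{\omega\in\Omega}U_\omega$.

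**Lemma 8.** *Under the hypotheses of Theorem 4, let $\theta,\theta'$ have positive conversion probabilities. If $\bar U(\theta)\ge\bar U(\theta')$, then $U_\omega(\theta)\ge U_\omega(\theta')$ for all $\omega\in\Omega$.*

*Proof.* Use the coordinates $(\alpha,\beta)=(\alpha,\alpha c)\in(0,1]\times\mathbb R_{\ge0}$, and let $\bar p=\max P$. An action $a$ has a price $p(a)$, a click probability $X_\omega(a)\in[0,1]$ and a payment $\pi_\omega(a)\ge0$. Thus
$$U_\omega(\alpha,\beta)=\max_a\big[X_\omega(a)\,(\alpha p(a)-\beta)-\pi_\omega(a)\big].$$
This function is convex and Lipschitz. It is non-decreasing in $\alpha$, non-increasing in $\beta$, and non-increasing in the direction $(1,\bar p)$. It also satisfies $0\le U_\omega\le(\alpha\bar p-\beta)^+$. By convexity, it is therefore non-decreasing along rays from the origin.

We claim that each $U_\omega$ is constant on the level set $\{\bar U=s\}$, for every $s>0$.

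For fixed $\alpha$, the function $\bar U(\alpha,\cdot)$ is convex and eventually zero, so it is strictly decreasing while positive. A non-empty level set is thus the graph of a function $\beta(\alpha)$ on the interval $\{\alpha:\bar U(\alpha,0)\ge s\}$. The monotonicity properties give
$$0\le\beta(\alpha')-\beta(\alpha)\le\bar p\,(\alpha'-\alpha)\qquad\text{for }\alpha'>\alpha.$$
Hence $\beta$ and all the functions $\phi_\omega(\alpha)=U_\omega(\alpha,\beta(\alpha))$ are Lipschitz.

Take an interior point $\alpha$ at which all these functions are differentiable, and let $a$ be a dominant action of the type $(\alpha,\beta(\alpha))$. Along the graph, the utility of the fixed action $a$ is at most $\phi_\omega$, with equality at $\alpha$. Therefore
$$\phi_\omega'(\alpha)=X_\omega(a)\,\big(p(a)-\beta'(\alpha)\big).$$
The second factor does not depend on $\omega$, so no two of these derivatives have opposite signs. Their sum is zero, so all of them vanish. This holds almost everywhere, which proves the claim.

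If $\bar U(\theta')=0$, the lemma is trivial. Otherwise, scale $\theta$ towards the origin until it reaches a type $\theta''$ with $\bar U(\theta'')=\bar U(\theta')$. Then $U_\omega(\theta)\ge U_\omega(\theta'')=U_\omega(\theta')$. ∎

**Setting.** Choose $0<\eta\le\min\{1/2,\varepsilon/8\}$, and put $\delta=\eta/m$. There are $n=mG$ agents in $m$ groups of size $G\ge2m^3/\eta^3$. Let $P=\{0,\dots,H\}$ with $H\ge2mn^2/\eta$, and let
$$q_i(p,t)=\delta^p\,\mathbf 1[p=t].$$

For a *level* $k\in\{1,\dots,H\}$ and $w\in\{1,1+\eta\}$, let $\theta(k,w)$ be the type with cost $k-1$ and conversion probability $\kappa w\delta^{-k}$. When displayed at the minimum price $p$, this type has value $w\delta^{p-k}(p-k+1)$. The value is $w$ for $p=k$, non-positive for $p<k$, and at most $2\delta w\le4\delta$ for $p>k$. It never exceeds $w$.

Draw independent uniform levels $k,k_1,\dots,k_n$. Independently choose one uniform *insider* from each group. Insiders have type $\theta(k,1)$. Every other agent $i$ is an *outsider*, with type $\theta(k_i,1+\eta)$.

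**Social welfare of the optimal allocation.** Displaying the insiders at price $k$ gives $\mathrm{OPT}\ge m$.

**Social welfare of the mechanism.** Fix the public coin. If $k_1,\dots,k_n$ are distinct, at most one outsider has level $p_{\min}$. They fail to be distinct with probability at most $n^2/H$. The outsiders' expected total value is therefore at most
$$1+\eta+4\delta m+2mn^2/H\le1+6\eta.$$

To bound the insiders' value, fix a group. Consider the auxiliary type profile in which its insider is turned into an outsider. For a member $i$ of the group, let $\omega_i$ be the other agents' actions in this profile. The pair $(k,\omega_i)$ is independent of $k_i$ and of the choice of this group's insider. Moreover, if $i$ is the insider, she faces exactly $\omega_i$ in the actual profile.

Write $U_i(l,\omega)$ for her utility with type $\theta(l,1+\eta)$, and $V_i(k,\omega)\le1$ for her value with type $\theta(k,1)$. The latter type pays at most her value. Type $\theta(k,1+\eta)$ can copy her action, so
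$$U_i(k,\omega)\ge\eta\,V_i(k,\omega).$$

Apply Lemma 8 to the finitely many action profiles generated by the types $\theta(\cdot,\cdot)$. Call level $k$ *exceptional* for $i$ if at most $\delta H$ levels $l$ satisfy
$$\bar U(\theta(l,1+\eta))\ge\bar U(\theta(k,1+\eta)).$$
At most $\delta H$ levels are exceptional, as one sees by considering the exceptional level with the least $\bar U$.

If $k$ is not exceptional, Lemma 8 shows that $U_i(l,\omega_i)\ge U_i(k,\omega_i)$ for more than a $\delta$ fraction of the levels $l$. Utilities are non-negative and $k_i$ is independent of $(k,\omega_i)$, so
$$\mathbb E[V_i(k,\omega_i)]\le\delta+\frac{\mathbb E[U_i(k_i,\omega_i)]}{\eta\delta}.$$

The numbers $U_i(k_i,\omega_i)$ are the group's utilities in one and the same auxiliary profile. There are $m$ slots and no subsidies, so they sum to at most $2m$. Averaging over the choice of insider bounds her expected value by $\delta+2m/(\eta\delta G)$. Over all $m$ groups, the insiders contribute at most $2\eta$.

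Thus $\mathbb E[\mathrm{SW}]\le1+8\eta\le1+\varepsilon$ for every value of the public coin. Averaging over the coin, some type profile in the support has expected welfare at most $1+\varepsilon$. ∎

### Proof of Theorem 5

**Setting.** Let $n=m$, $B=4A^2m+1$ and $\sigma_i=AB^i$. Set
$$q_i(p,t)=e^{-p/\sigma_i}\,\mathbf 1[p=t].$$
Draw $T$ uniformly from $\{\sigma_m,\dots,\sigma_m+B^m-1\}\subseteq P$, and put
$$c_i=B^i\lfloor T/B^i\rfloor-\sigma_i\ge0,\qquad\alpha_i=\kappa\,e^{1+c_i/\sigma_i}/\sigma_i.$$
Let $\psi(u)=u^+e^{1-u}$. This function is unimodal, with maximum $\psi(1)=1$ and integral $e$. If agent $i$ is displayed at the minimum price $p$, the positive part of her value is $\psi((p-c_i)/\sigma_i)$.

**Social welfare of the optimal allocation.** We have $(T-c_i)/\sigma_i\in[1,1+1/A)$. Displaying everyone at price $T$ gives
$$\mathrm{OPT}\ge m\,(1+1/A)\,e^{-1/A}.$$

**Social welfare of the mechanism.** Fix all coins, so that each $p_j$ is a function of $c_j$. Only ads at the minimum price have non-zero value. Taking the largest index among them shows that
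$$\mathrm{SW}\le1+\sum_{j}\sum_{i<j}\psi\big((p_j-c_i)/\sigma_i\big).$$

Given $c_j$, the cost $c_i$ for $i<j$ is uniform on $B^{j-i}$ points spaced $\sigma_i/A$ apart. By unimodality, the sum of $\psi$ over points spaced $1/A$ apart is at most $eA+1\le4A$. Hence the term indexed by $(i,j)$ has expectation at most $4AB^{i-j}$, and
$$\mathbb E[\mathrm{SW}]\le1+\frac{4Am}{B-1}=1+\frac1A.$$
Comparing the two bounds proves the theorem. ∎

### Proof of Theorem 6

**Setting.** Let $n=m$, $B=m+1$, $T=2B^{m+1}$ and $\delta=1/(4m)$. Prices are grouped into *bands*. For integers $0\le x<3T/2$ and $1\le i\le m$, band $b=mx+i-1$ consists of the prices $p=mb+y$ with $y\in\{1,\dots,m\}$.

For such a price $p$, write $x(p)=x$, and define the common quality
$$q(p,t)=\begin{cases}\delta^{b}&\text{if }y\le B-\big\lfloor(x(p)-x(t))/B^i\big\rfloor,\\ \delta^{b+1}&\text{otherwise.}\end{cases}$$
Here $b$, $i$ and $y$ are determined by $p$. The function is non-increasing in $p$, both within and across bands, and it is non-decreasing in $t$.

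Draw $X_0$ uniformly from $\{0,\dots,T-1\}$. Independently draw $Y_1,\dots,Y_m\in\{1,\dots,m\}$ with $\Pr[Y_i\ge y]=1/y$. Set
$$X_i=X_{i-1}+(B-Y_i)B^i.$$
Then $X_i<3T/2$, and $\lfloor(X_i-X_j)/B^i\rfloor=B-Y_i$ for $j<i$. Agent $i$ has the *home band* $b(i)=mX_i+i-1$, cost $m\,b(i)$ and conversion probability $\kappa\delta^{-b(i)}$.

**Social welfare of the optimal allocation.** Display every agent $i$ at price $c_i+Y_i$. Then $x(p_{\min})=X_1$, and agent $i$ has value $Y_i$. Hence
$$\mathbb E[\mathrm{OPT}]\ge m\sum_{y=1}^m\frac1y\ge m\ln(m+1).$$

**Social welfare of the mechanism.** Fix all coins. Let $y_i=p_i-c_i$ if agent $i$ prices in her home band, and $y_i=0$ otherwise. This is a function of $X_i$.

An agent who prices below her home band has non-positive value. One who prices $d\ge1$ bands above it has value at most $\delta^d(d+1)m\le2\delta m$.

Among the displayed agents who price in their home bands, the one with the least index has value at most $m$. Every other such agent $i$ faces $x(p_{\min})\le X_{i-1}$, so her value is at most $y_i\mathbf 1[y_i\le Y_i]+\delta m$. Therefore
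$$\mathrm{SW}\le m+2\delta m^2+\sum_iy_i\,\mathbf 1[y_i\le Y_i].$$

Given $Y_1,\dots,Y_m$, the variable $X_i$ is uniform on $T$ values. So $\Pr[X_i=x,\,Y_i\ge y]\le1/(Ty)$ for all $x$ and all $y\ge1$. Summing over the at most $3T/2$ values of $x$ gives $\mathbb E\big[y_i\mathbf 1[y_i\le Y_i]\big]\le3/2$. We conclude that
$$\mathbb E[\mathrm{SW}]\le m+\frac m2+\frac{3m}2=3m.$$
Comparing the two bounds proves the theorem. ∎
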